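\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}{\operatorname{err}}

\begin{document}

\title{A Power-Law Barrier for Recursive Diffeomorphism-Based Regression at Arbitrarily High Frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how fast the recursive diffeomorphism-based regression of Xu, Yang and Daubechies recovers the shape functions in $s_1(N_1\phi_1(t))+s_2(N_2\phi_2(t))$ from known phases and noiseless continuous data. The existing analysis gives linear convergence down to a fixed accuracy. We show that neither high frequencies nor smooth shapes guarantee linear convergence beyond that accuracy. For $\phi_1=\log(t+2)$, $\phi_2=\log(t+3)$, a dense set of large pairs $(N_1,N_2)$ and generic smooth shapes, the error after $j$ exact regression steps is $j^{-(\nu+1)/2+o(1)}$, where $\nu<\infty$ is determined by the arithmetic of $(N_1,N_2)$. Stable polynomial acceleration can at most double the exponent. Conversely, for any two increasing $C^2$ phases with a nonconstant frequency ratio and large frequencies, shapes of bounded variation are recovered with error $O(j^{-1/2})$. For regression with bin width $h$, the contraction factor is then at most $1-c/\log^2(1/h)$, and the examples attain this order.
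\end{abstract}

\section{Introduction}

Physiological, musical and geophysical recordings often contain several oscillations, none of which is sinusoidal. The generalized mode decomposition problem \cite{Wu,Yang15} models such a recording as
\[
f(t)=\sum_{k=1}^K\alpha_k(t)\,s_k(N_k\phi_k(t)),\qquad t\in[0,1],
\]
and asks for the shape functions $s_k$, which we take to be real, $1$-periodic and of mean zero. For known amplitudes $\alpha_k$ and phases $p_k=N_k\phi_k$, Xu, Yang and Daubechies \cite{XYD} introduced the recursive diffeomorphism-based regression (RDBR). It regresses the current residual on each variable $p_k\bmod 1$, subtracts the fitted modes, and repeats.

The main theorem of \cite{XYD} bounds the error after $j$ steps by $O(\epsilon)$ plus a geometrically decaying term, for Lipschitz shapes and well-differentiated phases. The analysis was extended to a Gauss--Seidel scheme by Yang \cite{Yang21} and to a fast Fourier scheme by Tang and Yang \cite{TY}. In these works the curve $(p_1,p_2)\bmod 1$ has to visit every cell of a grid of width $h\lesssim\epsilon$. It meets only $O((N_1+N_2)/h)$ cells, so $\epsilon$ cannot tend to zero for a given signal. The conclusion of \cite{XYD} describes the convergence as linear at high frequencies, and associates sublinear convergence with low frequencies. One would therefore like to remove the term $O(\epsilon)$.

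This paper shows that this cannot be done, and identifies the type of convergence that holds instead. We treat two modes with unit amplitudes and noiseless continuous data. The results are as follows.
\begin{itemize}
\item For the chirps $p_1=N_1\log(t+2)$ and $p_2=N_2\log(t+3)$, a dense set of large pairs $(N_1,N_2)$, and an open dense set of smooth shapes, the RDBR with exact regressions has error $j^{-(\nu+1)/2+o(1)}$ (Theorem \ref{thm:main}). We give a formula for $\nu=\nu(N_1,N_2)$. The Gauss--Seidel scheme has the same rate, and no stable polynomial acceleration beats $j^{-\nu-1-o(1)}$.
\item For all pairs of increasing $C^2$ phases with a nonconstant frequency ratio and large frequencies, and all shapes of bounded variation, the error is $O(j^{-1/2})$ (Theorem \ref{thm:upper}). The worst case in this class is therefore algebraic. We do not determine the worst exponent.
\item In the same class, regression with any bin width $h$ contracts by a factor at most $1-c/\log^2(1/h)$, and the shapes depend on the signal with a logarithmic loss. For the chirps above, both orders are sharp (Theorem \ref{thm:log}).
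\end{itemize}

The examples are chosen so that advancing either phase by one period generates the group of maps $x\mapsto2^a3^bx+\beta$ with $\beta\in\Z[1/6]$. The slowly decaying part of the error then lives on the frequencies $m2^a3^b$ in the variable $x$. It diffuses in the quadrant $a,b\geq0$ and is absorbed at the boundary. The number $\pi/\nu$ is the opening angle of this quadrant in the metric of the diffusion.

In our setting the RDBR is a form of backfitting \cite{BHT}, that is, of alternating projections. Such a method converges either linearly for all vectors or arbitrarily slowly for some. Solvable groups are a classical source of the almost invariant functions behind the second alternative \cite{Schmidt}. This alone says nothing about a power law for smooth shapes, since even then a dense subspace converges faster than every power \cite{BS}. The closest mechanism we know is the $n^{-3/2}$ mixing rate of Takahasi and Tsujii \cite{TT} for neutral heterochaos baker maps, which is related to a walk on a half-line. Exponents of the form $\pi/\vartheta$ are familiar from random walks in cones \cite{DW}. Our operator is not such a walk, and its Fourier matrix has no evident positivity. We compare it with a diffusion using the oscillating test functions of Murat and Tartar \cite{MT} and an iteration over scales in the manner of Avellaneda and Lin \cite{AL}. The upper bounds adapt the variation estimate of Lasota and Yorke \cite{LY} and Gordin's telescoping argument \cite{Gordin}.

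Section \ref{sec:rdbr} describes the algorithm and proves the upper bounds. Section \ref{sec:chirps} constructs and analyzes the chirps.\footnote{Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $M$ in Section \ref{sec:rdbr}. They are absolute in Lemma \ref{lem:Abar} and Section \ref{sec:ex}. Elsewhere in Section \ref{sec:chirps} they may depend on $(N_1,N_2)$ and on a fixed test function.} Section \ref{sec:ex} evaluates the exponent for explicit frequencies, and Section \ref{sec:concl} lists what remains open.

\section{Recursive diffeomorphism-based regression (RDBR) for two modes}
\label{sec:rdbr}

\subsection{Algorithm description}

Write $W=[0,1]$ and $\T=\R/\Z$. Let $\|\cdot\|$ denote the $L^2$ norm and $V$ the total variation on $\T$. The signal is $f=s_1\circ p_1+s_2\circ p_2$.

\begin{definition}
The phases $p_k=N_k\phi_k$, $k=1,2$, form a drifting pair of type $(M,N)$ if $N_k\geq N$, $\phi_k\in C^2(W)$, $1/M\leq\phi_k'\leq M$, $|\phi_k''|\leq M$, and
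\[
\max_W\log(\phi_1'/\phi_2')-\min_W\log(\phi_1'/\phi_2')\geq1/M .
\]
\end{definition}

Throughout this section the pair is of type $(M,N)$ with $N\geq N_0(M)$. Warping and folding are described by the operators
\[
\cF_k\zeta(x)=\sum_{t\in W:\ p_k(t)\equiv x}\frac{\zeta(t)}{p_k'(t)},
\qquad
\int_W\zeta\cdot(s\circ p_k)=\int_\T s\,\cF_k\zeta .
\]
The quantity $V(\cF_k\zeta)$ is at most the variation on $\R$ of $\zeta/p_k'$ extended by zero. In particular $\mu_k=\cF_k1$ has mean $1$ and variation $O(1/N)$, so $1/2\leq\mu_k\leq2$.

An exact regression on $p_k\bmod1$ is the orthogonal projection
\[
P_k\zeta=(\cF_k\zeta/\mu_k)\circ p_k
\]
onto $\cH_k=\{s\circ p_k:s\in L^2(\T)\}$. The RDBR starts from $\tilde s_k^{(0)}=0$. At step $j$ it regresses the residual $r^{(j)}=f-\sum_k\tilde s_k^{(j)}\circ p_k$ on each phase, removes the mean of each fitted shape, and adds the result to $\tilde s_k^{(j)}$.

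Let $u_k^{(j)}$ be $(s_k-\tilde s_k^{(j)})\circ p_k$ minus its mean over $W$, and put $u_k=u_k^{(0)}$. The self-adjoint contraction
\[
Y=P_1+P_2-I
\]
acts as $P_2$ on $\cH_1$ and as $P_1$ on $\cH_2$. One step gives $u_1^{(j+1)}=-Yu_2^{(j)}$ and $u_2^{(j+1)}=-Yu_1^{(j)}$. Hence
\begin{equation}
\label{eq:err}
\err_j:=\sum_k\|s_k-\tilde s_k^{(j)}\|\asymp\|Y^ju_1\|+\|Y^ju_2\| ,
\end{equation}
and $r^{(j)}=(-Y)^j(u_1+u_2)$ up to a constant. We also consider three variants.
\begin{itemize}
\item The Gauss--Seidel scheme \cite{Yang21} updates the modes in turn. If mode $1$ is first, its errors after $j$ sweeps are $-Y^{2j-1}u_2$ and $Y^{2j}u_2$.
\item A polynomial acceleration of degree $j$ returns $\sum_{i\leq j}q_i\tilde s_k^{(i)}$, where $q(x)=\sum q_ix^i$ and $q(1)=1$. The difference of its two errors is $q(Y)(u_1-u_2)$. We call it stable if $|q|\leq2^j$ on $[-1,1]$.
\item The partition-based scheme replaces $\cH_k$ by its subspace $\cH_k^h$ of step shapes with bin width $h\in\{1/2,1/3,\dots\}$. Its contraction factor $\rho_h$ is the cosine of the angle between the mean-zero parts of $\cH_1^h$ and $\cH_2^h$.
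\end{itemize}

\subsection{Convergence analysis}

The next lemma transports a test function from one circle to the other through one time window, and back through another. The drift of the frequency ratio makes this round trip a contraction in variation.

\begin{lemma}
\label{lem:key}
Let $g_1,g_2\in L^2(\T)$ and $F=g_1\circ p_1+g_2\circ p_2$. For every real $v\neq0$ of mean zero and bounded variation, and for $k=1,2$,
\[
\Big|\int_\T g_kv\Big|\lesssim\|F\|\,\|v\|\log\frac{eV(v)}{\|v\|}\leq\|F\|\,V(v).
\]
\end{lemma}

\begin{proof}
By symmetry take $k=1$. Put $\omega=p_1'/p_2'$, so that $|(\log\omega)'|\leq2M^2$. Choose intervals $I_1,I_2\subset W$ containing a minimum point and a maximum point of $\omega$, respectively. We take their lengths between $1/(16M^3)$ and $1/(8M^3)$, and such that $p_k(I_k)$ has integer length $n_k\asymp N_k$. Then $\sup_{I_1}\omega\cdot\sup_{I_2}\omega^{-1}\leq e^{-1/(2M)}$.

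Set $\zeta_k(v)=n_k^{-1}1_{I_k}\,p_k'\cdot(v\circ p_k)$. We have $\cF_k\zeta_k(v)=v$ and $\|\zeta_k(v)\|\lesssim\|v\|$. The operators
\[
\cL_1v=\cF_2\zeta_1(v),\qquad\cL_2v=\cF_1\zeta_2(v),\qquad\cL=\cL_2\cL_1
\]
are positive, preserve integrals, and have norm $O(1)$ on $L^2$. Moreover
\begin{equation}
\label{eq:trip}
\Big|\int_\T g_1(v-\cL v)\Big|=\big|\langle F,\zeta_1(v)-\zeta_2(\cL_1v)\rangle\big|\lesssim\|F\|\,\|v\| .
\end{equation}

The variation bound for $\cF_2$ gives
\[
V(\cL_1v)\leq\sup_{I_1}\omega\cdot\big(V(v)+O(\|v\|_\infty/N_1)\big),
\]
and the same holds for $\cL_2$ with $I_2,\omega^{-1},N_2$. For $v$ of mean zero we have $\|v\|_\infty\leq V(v)$, and hence $V(\cL v)\leq e^{-1/(4M)}V(v)$. The same two bounds give $V(\cL1)\lesssim1/N$. Thus $\cL^i1=1+\sum_{l<i}\cL^l(\cL1-1)$ is bounded uniformly in $i$. Since $(\cL^iv)^2\leq\cL^i1\cdot\cL^i(v^2)$, we obtain
\[
\|\cL^iv\|\lesssim\min\{\|v\|,\ e^{-i/(4M)}V(v)\}.
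\]
Apply \eqref{eq:trip} to $\cL^iv$ and sum over $i\geq0$.
\end{proof}

\begin{theorem}
\label{thm:upper}
(Convergence for all drifting pairs) Consider two modes with unit amplitudes whose phases form a drifting pair of type $(M,N)$ with $N\geq N_0(M)$. Let the shapes have bounded variation. Then:
\begin{enumerate}[(i)]
\item with exact regressions, $\err_j\lesssim(V(s_1)+V(s_2))\,j^{-1/2}$ for all $j\geq1$;
\item $1-\rho_h\gtrsim1/\log^2(1/h)$ for every bin width $h$;
\item $\|s_k\|\lesssim\|f\|\log\big(eV(s_k)/\|s_k\|\big)$ whenever $s_k\neq0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), the function $v=\cF_1u_1$ has mean zero and $V(v)\lesssim V(s_1)$. Put $G=Y^{2j}u_1\in\cH_1$, and apply Lemma \ref{lem:key} to $F=G-P_2G$. This gives
\[
\|Y^ju_1\|^2=\langle G,u_1\rangle\lesssim V(s_1)\,\|G-P_2G\| .
\]
Since $(1-x^2)x^{2j}\leq1/j$ on $[-1,1]$, we also have
\[
\|G-P_2G\|^2=\|G\|^2-\|YG\|^2\leq j^{-1}\|Y^ju_1\|^2 .
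\]
So $\|Y^ju_1\|\lesssim V(s_1)j^{-1/2}$, and likewise for $u_2$.

Part (iii) is Lemma \ref{lem:key} with $v=s_k$. For (ii), let $F_k=g_k\circ p_k\in\cH_k^h$ be unit vectors of mean zero. Then $v=g_1-\int_\T g_1$ satisfies $\|v\|\asymp1$ and $V(v)\leq2\|v\|/h$. The lemma gives $\|F_1-F_2\|\gtrsim1/\log(1/h)$, and $\|F_1-F_2\|^2=2-2\langle F_1,F_2\rangle$.
\end{proof}

Theorem \ref{thm:upper} needs no equidistribution assumption and has no error floor. We next show that its power law cannot be replaced by a rate faster than every power.

\section{Arithmetic chirps}
\label{sec:chirps}

\subsection{Construction}

From now on
\begin{equation}
\label{eq:chirps}
p_1(t)=N_1\log(t+2),\qquad p_2(t)=N_2\log(t+3),
\end{equation}
and $N=\min(N_1,N_2)$ exceeds an absolute constant $N_0$. This is a drifting pair of type $(9,N)$.

\begin{definition}
The pair $(N_1,N_2)$ is arithmetic if $\lambda_k:=e^{1/N_k}=2^{a_k}3^{b_k}$ for integers $a_k,b_k$ with $a_1b_2-a_2b_1=\pm1$. For such a pair put $l_k(y)=a_ky_1+b_ky_2$, and define a symmetric $2\times2$ matrix $\bar A$ by
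\begin{equation}
\label{eq:Abar}
\bar Ay\cdot y=\tfrac12\dist\big(l_1(y)p_1-l_2(y)p_2,\ \cH_1+\cH_2\big)^2 .
\end{equation}
The angle and the exponent of the pair are
\begin{equation}
\label{eq:nu}
\vartheta=\arccos\frac{-\bar A_{12}}{\sqrt{\bar A_{11}\bar A_{22}}},\qquad\nu=\frac\pi\vartheta .
\end{equation}
\end{definition}

We fix an arithmetic pair. The following lemma shows that $\bar A$ is positive definite, so $1<\nu<\infty$.

\begin{lemma}
\label{lem:Abar}
We have $\bar Ay\cdot y\asymp N_1^2\,l_1(y)^2+N_2^2\,l_2(y)^2$.
\end{lemma}

\begin{proof}
Let $\zeta$ be $c_1\log(t+2)-c_2\log(t+3)$ minus its mean. Then $\|\zeta\|\asymp|c|$, and $\cF_k\zeta$ has mean zero and variation $O(|c|/N)$. By Lemma \ref{lem:key}, $|\langle F,\zeta\rangle|\lesssim N^{-1}\|F\|\|\zeta\|$ for all $F\in\cH_1+\cH_2$. Hence $\dist(\zeta,\cH_1+\cH_2)\asymp|c|$.
\end{proof}

The maps $\gamma_1(t)=\lambda_1(t+2)-2$ and $\gamma_2(t)=\lambda_2(t+3)-3$ satisfy $p_k\circ\gamma_k=p_k+1$. Their commutator is the translation by $\tau=(\lambda_1-1)(\lambda_2-1)$. Since $\lambda_1,\lambda_2$ form a basis of the multiplicative group $2^\Z3^\Z$, the translations in $\Gamma=\langle\gamma_1,\gamma_2\rangle$ are exactly those by $\tau\Z[1/6]$.

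Let $t_*$ be the fixed point of an element of $\Gamma$ of slope $2$, and put $x=(t-t_*)/\tau$. If $x\mapsto3x+\beta$ belongs to $\Gamma$, its commutator with $x\mapsto2x$ shows that $\beta\in\Z[1/6]$. Therefore
\[
\Gamma=\{x\mapsto2^a3^bx+\beta:\ a,b\in\Z,\ \beta\in\Z[1/6]\}.
\]
We now take norms with respect to $dx$. This multiplies $\bar A$ by a constant and does not change $\nu$.

The interval $I_0=\{1/2\leq t<1/2+\tau\}$ has length $1$ in $x$, and we identify it with $\T$. For $F\in L^2(W)$, let $F^\circ$ be the periodic extension of $F|_{I_0}$. For periodic $g$ write
\[
\partial_1g(x)=g(2x)-g(x),\qquad\partial_2g(x)=g(3x)-g(x),\qquad\nabla g=(\partial_1g,\partial_2g).
\]
Define
\[
DF=(\nabla F^\circ,\ F-F^\circ)\in\cK:=L^2(\T)^2\oplus L^2(W\setminus I_0).
\]
Finally, put $\Delta=I-Y$ and $\cE(F)=\langle\Delta F,F\rangle=\sum_k\|(I-P_k)F\|^2$.

\begin{lemma}
\label{lem:coercive}
For all $F\in L^2(W)$ we have $\|DF\|^2\lesssim\cE(F)$.
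\end{lemma}

\begin{proof}
We work in the variable $t$. Call an expression controlled on an interval if its $L^2$ norm there is at most $C\cE(F)^{1/2}$, with $C$ independent of $F$. Since $P_kF$ is $\gamma_k$-invariant, $F\circ\gamma_k^n-F$ is controlled on $W\cap\gamma_k^{-n}W$. The maps $\gamma_k^{\pm1}$ move points of $W$ by $O(1/N)$. Following the commutator, we find that $F(\cdot+\tau)-F$ is controlled on $[0.1,0.9]$. Thus $F-F^\circ$ is controlled on $[0.2,0.8]$, and $F^\circ\circ\gamma_k^{\pm1}-F^\circ$ is controlled on $[0.3,0.7]$.

Let $\mathcal T$ be the group of all $\beta$ for which $F^\circ(\cdot+\beta)-F^\circ$ is controlled on one period, hence on every bounded interval. It contains $\tau$, so it is generated by its elements with $|\beta|\leq\tau$. Take such a $\beta$, and let $\gamma=\gamma_k^{\pm1}$ have slope $\lambda$. The successive differences of
\[
F^\circ(\gamma t+\lambda\beta)=F^\circ(\gamma(t+\beta)),\qquad F^\circ(t+\beta),\qquad F^\circ(t),\qquad F^\circ(\gamma t)
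\]
are controlled on $[0.4,0.6]$. Hence $\lambda\beta\in\mathcal T$, and it follows that $\mathcal T\supset\tau\Z[1/6]$.

Since $\gamma(t+n\tau)=\gamma t+n\lambda\tau$ and $n\lambda\tau\in\mathcal T$, the function $F^\circ\circ\gamma-F^\circ$ is controlled on every bounded interval. This property passes to all $\gamma\in\Gamma$, which bounds $\nabla F^\circ$. Finally, $W$ is covered by finitely many intervals that powers of $\gamma_1$ map into $[0.2,0.8]$. So $F-F^\circ$ is controlled on $W$.
\end{proof}

\begin{definition}
An operator between finite direct sums of $L^2$ spaces of bounded intervals is elementary if its entries are finite sums of maps $F\mapsto w\cdot(F\circ\gamma)$. Here $\gamma\in\Gamma$, $F$ is extended by zero, and $w$ is piecewise smooth with finitely many pieces.
\end{definition}

Elementary operators are closed under products and adjoints. They include $P_k$, $D$, and periodic extension to $W$. We identify $y\in\R^2$ with the constant element $(y_1,y_2,0)$ of $\cK$.

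\begin{lemma}
\label{lem:B}
There is an elementary operator $B:\cK\to L^2(W)^2$ such that
\[
BDF=\big((I-P_k)F\big)_{k=1,2},\qquad
\inf_{\chi\in L^2(W)}\|B(y+D\chi)\|^2=\bar Ay\cdot y .
\]
\end{lemma}

\begin{proof}
We have $(I-P_k)F=\sum_nw_{k,n}\,(F-F\circ\gamma_k^n)$. The sum is finite, and $w_{k,n}$ is a step function supported in $W\cap\gamma_k^{-n}W$. Split $F=F^\circ+(F-F^\circ)$, and write $\gamma_k^n$ as a word in the maps $x+1$, $2x$, $3x$ and their inverses. Telescoping expresses $F^\circ\circ\gamma_k^n-F^\circ$ as a sum of terms $\pm(\partial_iF^\circ)\circ\gamma$. This defines $B$.

The signed numbers of terms with $i=1$ and $i=2$ are $na_k$ and $nb_k$. Since $p_k\circ\gamma_k^n-p_k=n$, the $k$th component of $By$ is $l_k(y)(I-P_k)p_k$. The infimum therefore equals
\[
\inf_{\chi,\ F_k\in\cH_k}\ \sum_k\|l_k(y)p_k+\chi-F_k\|^2 .
\]
Minimizing first in $\chi$ gives \eqref{eq:Abar}.
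\end{proof}

Put $A=B^*B$, and let $\cZ\subset\cK$ be the closure of the range of $D$. Then $\cE(F)=\langle ADF,DF\rangle$, and Lemma \ref{lem:coercive} gives
\begin{equation}
\label{eq:coercive}
\langle AZ,Z\rangle\asymp\|Z\|^2\qquad(Z\in\cZ).
\end{equation}

\subsection{Homogenization}

Expand functions on each interval in a Fourier series, and call $\log\max(1,|n|)$ the level of the $n$th mode. Let $\Pi_J$ be the projection onto levels in $J$. Fix $\sigma=1/4$, and write $\|\cdot\|_\sigma$ for the $H^\sigma$ norm. We use the standard fact that multiplication by the indicator of an interval is bounded on $H^s(\R)$ for $|s|<1/2$ \cite{Strichartz}. It implies that each elementary operator $T$ is bounded on $H^{\pm\sigma}$. Hence, for intervals $J$ and $J'$,
\begin{equation}
\label{eq:offdiag}
\|\Pi_JT\Pi_{J'}\|\leq C_T\,e^{-\sigma\dist(J,J')} .
\end{equation}

Every nonzero integer is uniquely of the form $m2^a3^b$ with $\gcd(m,6)=1$ and $a,b\geq0$. For periodic $g$ of mean zero put $g_m(a,b)=\hat g(m2^a3^b)$, and extend $g_m$ by zero to $\Z^2$. Then
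\[
(\partial_1g)_m(a,b)=g_m(a-1,b)-g_m(a,b),
\]
and similarly for $\partial_2$. Telescoping gives
\[
g_m(a,b)=\sum_{i=0}^a(\partial_2g-\partial_1g)_m(a-i,\,b+i+1).
\]
All terms on the right have a higher level than the term on the left. Minkowski's inequality now yields
\begin{equation}
\label{eq:hardy}
\|\Pi_{[R,R']}\,g\|\lesssim(1+R')\,\|\Pi_{[R,\infty)}\nabla g\|\qquad(0\leq R\leq R').
\end{equation}
In particular, each $Z\in\cZ$ has the form $(\nabla g,z)$, where $g$ is a formal Fourier series without constant term that satisfies \eqref{eq:hardy}. We write $F=(g,z)$ and $Z=DF$ in this case too.

Let $\Omega=(0,\infty)^2$. Given $\varphi\in C_c^\infty(\Omega)$, a large $R$, and a finitely supported sequence $(\kappa_m)$ with $\sum|\kappa_m|^2\leq2$, define a trigonometric polynomial $\Phi$ by
\begin{equation}
\label{eq:Phi}
\Phi_m(a,b)=\kappa_m\,\varphi(a/R,b/R).
\end{equation}
Then $\|\Phi\|\lesssim R$, $\|\nabla\Phi\|\lesssim1$ and $\|\partial_i\partial_l\Phi\|\lesssim1/R$. The next lemma says that, after a correction, $A$ acts on these functions as the constant matrix $\bar A$.

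\begin{lemma}
\label{lem:test}
Given $\varphi$ and $\epsilon>0$, there are elementary operators $T_1,T_2$ with the following property. For all large $R$, uniformly in $(\kappa_m)$, the function $G=\Phi+T_1\nabla\Phi$ on $W$ satisfies
\[
\langle AZ,DG\rangle=\langle\nabla g,\bar A\nabla\Phi\rangle+\langle Z,T_2\nabla\Phi\rangle
\quad\text{for all }Z=(\nabla g,z)\in\cZ,
\]
and $\|T_2\nabla\Phi\|\leq\epsilon$.
\end{lemma}

\begin{proof}
First, define $\curl(v_1,v_2,z)=\partial_2v_1-\partial_1v_2$. We claim that its kernel is the orthogonal sum of $\cZ$ and the constant vectors $y$. A curl-free element orthogonal to both has $z=0$, has $v_i$ of mean zero, and satisfies $\partial_1^*v_1+\partial_2^*v_2=0$. Since $2$ and $3$ are coprime, $\partial_1$ commutes with $\partial_2^*$. Thus
\[
\|\partial_2v_1\|^2=\langle\partial_2v_1,\partial_1v_2\rangle=\langle\partial_1^*v_1,\partial_2^*v_2\rangle=-\|\partial_1^*v_1\|^2 .
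\]
So $\partial_2v_1=\partial_1v_2=0$, which forces $v_1=v_2=0$. This proves the claim.

Next, let $Z_y$ minimize $\|B(y+Z)\|$ over $\cZ$. It exists and is linear in $y$ by \eqref{eq:coercive}. The vector $A(y+Z_y)$ is orthogonal to $\cZ$, and its constant part is $\bar Ay$ by Lemma \ref{lem:B} and polarization. By the claim, the remaining part lies in the closure of the range of $\curl^*$. For the basis vectors $e_1,e_2$ and any $\epsilon'>0$, we can therefore choose smooth functions $\chi_i$ on $W$ and $\omega_i$ on $\T$ with
\begin{equation}
\label{eq:corrector}
A(e_i+D\chi_i)=\bar Ae_i+\curl^*\omega_i+\zeta_i,\qquad\|\zeta_i\|\leq\epsilon' .
\end{equation}
Each $\zeta_i$ is piecewise smooth.

Finally, put $S=(S_1,S_2)=\nabla\Phi$ and
\[
T_1S=\sum_iS_i\chi_i,\qquad
T_2S=A\big((S,0)+DT_1S\big)-(\bar AS,0)-\curl^*\sum_iS_i\omega_i .
\]
The stated identity holds because $\curl Z=0$.

To bound $T_2S$, note that all frequencies of $S_i$ are divisible by $6^{\lfloor cR\rfloor}$ for some $c>0$. For fixed $\gamma\in\Gamma$ and large $R$, composition with $\gamma$ therefore only shifts the coefficients of $S_i$ in $(a,b)$. Hence $\|S_i\circ\gamma-S_i\|=O(1/R)$. It follows that $T(S_i\zeta)-S_i\,T\zeta\to0$ in $L^2$ for each elementary $T$ and each bounded $\zeta$. Applying this to $AD$, $A$ and $\curl^*$, and using \eqref{eq:corrector}, we get
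\[
T_2S=\sum_iS_i\zeta_i+o(1).
\]
The period of $S_i$ tends to zero, so upper Riemann sums for $|\zeta_i|^2$ give $\|S_i\zeta_i\|\leq(\epsilon'+o(1))\|S_i\|$. Now take $\epsilon'$ small.
\end{proof}

\subsection{Decay of the Green function}

Let $\cU$ be the space of real functions of mean zero in $H^\sigma(W)$. For $u\in\cU$, $G\in L^2(W)$ and $R\geq1$,
\begin{equation}
\label{eq:dual}
|\langle u,G\rangle|\lesssim\big(R\|u\|+e^{-\sigma R/2}\|u\|_\sigma\big)\|DG\| .
\end{equation}
To see this, subtract a constant from $G$ so that $G^\circ$ has mean zero. The term $G-G^\circ$ is a component of $DG$. For $G^\circ$, apply \eqref{eq:hardy} to the levels in $[0,R]$ and to each unit block of higher levels. If $G^\circ$ and $G-G^\circ$ only have levels at least $2R$, the same argument gives
\begin{equation}
\label{eq:dualhigh}
|\langle u,G\rangle|\lesssim e^{-\sigma R}\|u\|_\sigma\|DG\| .
\end{equation}

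By \eqref{eq:coercive} and \eqref{eq:dual}, there is a unique $Z=Z[u]=(\nabla g,z)\in\cZ$ such that
\begin{equation}
\label{eq:green}
\langle AZ,DG\rangle=\langle u,G\rangle\quad\text{for all }G,
\qquad
\|Z\|\lesssim R\|u\|+e^{-\sigma R/2}\|u\|_\sigma .
\end{equation}
The pair $F=(g,z)$ plays the role of $\Delta^{-1}u$. In particular, $Z[\Delta w]=Dw$ for $w\in H^\sigma(W)$. We measure the tail of $Z$ by
\[
E(R)=E_u(R)=\|\Pi_{[R,\infty)}Z\|+e^{-\sigma R/2}\|u\|_\sigma .
\]
For each $R$, this is a continuous norm on $\cU$. Let $\theta_R$ be the Fourier multiplier that equals $0$ below level $2R$, equals $1$ above level $3R$, and is linear in the level in between. It acts on each component of $F$ and $Z$.

\begin{lemma}
\label{lem:cacc}
For large $R$,
\[
E(3R)\lesssim R^{-1}\|\Pi_{[R,3R]}\,g\|+R^{-1}E(R),\qquad\|D\theta_RF\|\lesssim E(R).
\]
\end{lemma}

\begin{proof}
Write $\theta=\theta_R$, $\xi=R^{-1}\|\Pi_{[R,3R]}g\|$, $\eta=E(R)/R$ and $X=\|\theta Z\|$. The operator $\nabla$ changes levels by at most $\log3$. Hence
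\[
D\theta F=\theta Z+J,\qquad D\theta^2F=\theta^2Z+2\theta J+J',
\]
where $J=([\nabla,\theta]g,0)$ and $J'=([[\nabla,\theta],\theta]g,0)$. We have $\|J\|\lesssim\xi$ and $\|J'\|\lesssim\xi/R$, and $J'$ only has levels at least $2R$. By \eqref{eq:hardy} and approximation, $D\theta F$ and $D\theta^2F$ belong to $\cZ$, and $G=\theta^2F$ may be used in \eqref{eq:dualhigh} and \eqref{eq:green}.

Schur's test on unit blocks of levels, together with \eqref{eq:offdiag}, gives $\|[A,\theta]\|\lesssim1/R$. Splitting $Z$ at level $R$ and using $\|Z\|\lesssim\|u\|_\sigma$, we find
\[
\|[A,\theta]Z\|\lesssim\eta,\qquad\|\Pi_{[2R,\infty)}AZ\|\lesssim R\eta .
\]
Testing \eqref{eq:green} with $\theta^2F$ therefore yields $\langle A\theta Z,\theta Z\rangle\lesssim(\xi+\eta)X+\xi\eta$. On the other hand, \eqref{eq:coercive} applied to $D\theta F$ gives $X^2\lesssim\langle A\theta Z,\theta Z\rangle+\xi^2$. Thus $X\lesssim\xi+\eta$, which proves the first bound. The second follows because $\xi\lesssim E(R)$ by \eqref{eq:hardy}.
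\end{proof}

The map $y\mapsto\bar A^{-1/2}y$ turns $\operatorname{div}\bar A\nabla$ into the Laplacian and $\Omega$ into a sector of angle $\vartheta$. Let $(r,\psi)$, with $0<\psi<\vartheta$, be polar coordinates in that sector. Put $\ell(y)=y_1\log2+y_2\log3$, and rescale $r$ so that $3r\leq\ell\lesssim r$ on $\Omega$.

Let $\bar g_m$ be the bilinear interpolant with $\bar g_m(a+1,b+1)=g_m(a,b)$. It vanishes on $\partial\Omega$. The size of the principal angular mode at scale $R$ is
\[
c(R)=\Big(\sum_m\Big|\int_{1<r<2}\bar g_m(Ry)\sin(\nu\psi)\,dy\Big|^2\Big)^{1/2}.
\]

\begin{lemma}
\label{lem:step}
There are constants $C_1,L_0$ such that $c(R)\leq C_1E(R)$ for large $R$, and such that for each fixed $L\geq L_0$,
\begin{align}
c(LR)&=L^{-\nu}c(R)+o(E(R)),\label{eq:stepc}\\
E(LR)&\leq C_1L^{-\nu}c(R)+C_1L^{-2\nu}E(R)+o(E(R))\label{eq:stepE}
\end{align}
as $R\to\infty$, uniformly in $u\in\cU$.
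\end{lemma}

\begin{proof}
Put $v_m(y)=\bar g_m(Ry)$. Call $m$ low if $\log|m|<2R$, and high otherwise. Let $\Omega_m=\{r>1\}$ for low $m$ and $\Omega_m=\Omega$ for high $m$. The differences that enter $\nabla v_m$ on $\Omega_m$ have levels at least $2R$. The Dirichlet integral in the plane is scale invariant, so
\[
\sum_m\|\nabla v_m\|_{L^2(\Omega_m)}^2\lesssim E(R)^2 .
\]
Poincar\'e's inequality in $\psi$ then gives $c(R)\lesssim E(R)$.

First, we show that the functions $v_m$ are almost harmonic. Consider one of the two classes of $m$, and fix $\varphi\in C_c^\infty(\Omega_m)$. For $(\kappa_m)$ supported in that class, $\Phi$ only has levels at least $2R$. In Lemma \ref{lem:test} we then have, by \eqref{eq:offdiag} and boundedness on $H^{-\sigma}$,
\[
|\langle u,G\rangle|\leq C_\epsilon Re^{-2\sigma R}\|u\|_\sigma,\qquad
|\langle Z,T_2\nabla\Phi\rangle|\leq\epsilon E(R)+C_\epsilon e^{-\sigma R}\|u\|_\sigma .
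\]
Since $\epsilon$ is arbitrary, $\langle\nabla g,\bar A\nabla\Phi\rangle=o(E(R))$. Replacing the lattice sums by integrals costs $O(E(R)/R)$. Taking the supremum over $(\kappa_m)$ gives
\begin{equation}
\label{eq:weak}
\sum_m\Big|\int\bar A\nabla v_m\cdot\nabla\varphi\Big|^2=o(E(R)^2),
\end{equation}
where $m$ runs over the class.

Next, consider the Hilbert space of functions on $\Omega_m$ that vanish on the straight sides, with squared norm $\int\bar A\nabla v\cdot\nabla\bar v$. Let $\tilde v_m$ be the projection of $v_m$ onto the orthogonal complement of $C_c^\infty(\Omega_m)$. Restriction to $L^2(\Omega')$ is compact for each bounded $\Omega'\subset\Omega_m$. Choose an orthonormal basis $(\varphi_i)$ of the closure of $C_c^\infty(\Omega_m)$ that consists of test functions. By compactness, for each $\epsilon>0$ there are $n$ and $C$ with
\[
\|v_m-\tilde v_m\|_{L^2(\Omega')}\leq\epsilon\|\nabla v_m\|_{L^2(\Omega_m)}+C\sum_{i\leq n}\Big|\int\bar A\nabla v_m\cdot\nabla\varphi_i\Big| .
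\]
They depend on the class but not on $m$. With \eqref{eq:weak}, we obtain
\begin{equation}
\label{eq:strong}
\sum_m\|v_m-\tilde v_m\|_{L^2(\Omega')}^2=o(E(R)^2).
\end{equation}

Finally, each $\tilde v_m$ is harmonic in the sector and has finite energy. Separation of variables gives $\tilde v_m=0$ for high $m$. For low $m$ it gives
\[
\tilde v_m=\sum_{i\geq1}d_{m,i}\,r^{-i\nu}\sin(i\nu\psi),\qquad\sum_{m,i}i\,|d_{m,i}|^2\lesssim E(R)^2 .
\]
Only $i=1$ contributes to the integrals that define $c(R)$ and $c(LR)$. So \eqref{eq:strong} gives \eqref{eq:stepc}, and also
\[
\Big(\sum_m|d_{m,1}|^2\Big)^{1/2}\lesssim c(R)+o(E(R)).
\]

By Lemma \ref{lem:cacc},
\[
E(LR)\lesssim(LR)^{-1}\|\Pi_{[LR/3,LR]}\,g\|+o(E(R)).
\]
The high $m$ contribute $o(E(R))$ to the first term, by \eqref{eq:strong}. For $L\geq L_0$, a low $m$ contributes at most a constant times $L^{-1}\|v_m\|_{L^2(L/5<\ell<2L)}$, and these contributions add in $\ell^2$. This region has area $O(L^2)$, and on it
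\[
|\tilde v_m|\lesssim L^{-\nu}|d_{m,1}|+L^{-2\nu}\Big(\sum_i|d_{m,i}|^2\Big)^{1/2}.
\]
Together with \eqref{eq:strong}, this proves \eqref{eq:stepE}.
\end{proof}

Lemma \ref{lem:step} implies that, once the principal mode carries a fixed share of the tail, it does so at all larger scales. This rules out cancellation and replaces the missing positivity.

\begin{lemma}
\label{lem:dichotomy}
There is a closed subspace $\cN\neq\cU$ of $\cU$, containing $\Delta H^\sigma(W)$, such that $E_u(R)=R^{-\nu+o(1)}$ for every $u\in\cU\setminus\cN$.
\end{lemma}

\begin{proof}
First, we construct a source at each large scale $R$. Take a nonzero $\varphi_0\geq0$ in $C_c^\infty(\Omega\cap\{\ell<1/4\})$. Form $\Phi_0$ by \eqref{eq:Phi} with $\kappa_{\pm1}=1$ and all other $\kappa_m=0$, and put $u=R^{-2}\Phi_01_{I_0}\in\cU$. Then $\|u\|\lesssim1/R$ and $\|u\|_\sigma\lesssim e^{\sigma R/4}$. By \eqref{eq:green}, $\|Z\|\lesssim1$ and $E(R)\lesssim1$.

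The function $v_1(y)=\bar g_1(Ry)$ thus has bounded energy on all of $\Omega$. Apply Lemma \ref{lem:test} with $\kappa_1=1$ and all other $\kappa_m=0$. Since $\langle u,G\rangle=\int\varphi_0\varphi+o(1)$, we get
\[
\int\bar A\nabla v_1\cdot\nabla\varphi\longrightarrow\int\varphi_0\,\varphi\qquad\text{for every real }\varphi\in C_c^\infty(\Omega).
\]
So $v_1$ converges weakly to the finite-energy solution of $-\operatorname{div}\bar A\nabla v=\varphi_0$ with zero boundary values. This solution is positive in $\Omega$, and hence $c(R)\gtrsim1$. There is therefore a constant $\Theta\geq3C_1$ such that, for each large $R$, some $u\in\cU$ satisfies
\begin{equation}
\label{eq:dominant}
E(R)<\Theta\,c(R).
\end{equation}

Next, fix $L\geq L_0$ with $L^\nu\geq\Theta$, take $R_0$ large, and put $R_i=L^iR_0$. Let $u\in\cU$ be arbitrary. If \eqref{eq:dominant} holds at $R_i$, Lemma \ref{lem:step} gives
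\[
c(R_{i+1})=(1+o(1))L^{-\nu}c(R_i),\qquad
E(R_{i+1})\leq(2C_1+o(1))L^{-\nu}c(R_i)<\Theta\,c(R_{i+1}).
\]
By induction $E(R_l)\asymp c(R_l)=R_l^{-\nu+o(1)}$. Since $E$ is monotone, $E(R)=R^{-\nu+o(1)}$.

If \eqref{eq:dominant} fails at every $R_i$, then \eqref{eq:stepE} gives $E(R_{i+1})\leq\frac34L^{-\nu}E(R_i)$. In that case $E(R)=O(R^{-\nu'})$, where $\nu'=\nu+\log(4/3)/\log L$.

Let $\cN$ be the set of all $u$ with $E_u(R)=O(R^{-\nu'})$. It is a linear subspace. Its complement consists of those $u$ that satisfy \eqref{eq:dominant} at some $R_i$, and this set is open and nonempty. For $u=\Delta w$ with $w\in H^\sigma(W)$, we have $Z=Dw\in H^\sigma$, so $E_u$ decays exponentially.
\end{proof}

\subsection{Convergence analysis}

We now convert the decay of the Green function into lower and upper bounds for the iteration.

\begin{lemma}
\label{lem:lower}
Let $u\in\cU\setminus\cN$. Then $\|q(Y)u\|\geq j^{-\nu-1-o(1)}$, uniformly over real polynomials $q$ of degree at most $j$ with $q(1)=1$ and $|q|\leq2^j$ on $[-1,1]$. Moreover, $\|Y^ju\|\geq j^{-(\nu+1)/2-o(1)}$.
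\end{lemma}

\begin{proof}
Write $1=q(x)+(1-x)\tilde q(x)$, and put $v=q(Y)u$ and $w=\tilde q(Y)u$. Then $u=v+\Delta w$. The coefficients of $q$ and $\tilde q$ are at most exponential in $j$, and $Y$ is bounded on $H^\sigma$. So $\|v\|_\sigma+\|w\|_\sigma\leq C^j\|u\|_\sigma$. By \eqref{eq:green},
\[
E_u(R)\leq E_v(R)+E_{\Delta w}(R)\lesssim R\|v\|+C^je^{-\sigma R/2}\|u\|_\sigma .
\]
Take $R$ to be a large constant times $j$. Lemma \ref{lem:dichotomy} then gives the first claim.

For the second claim we use the Chebyshev expansion of a monomial, as in \cite{NR}. If $S$ is a sum of $j$ independent uniform random signs, then $x^j=\mathbb E\cos(S\arccos x)$. Conditioning on $|S|\leq\sqrt j\log j$ gives a polynomial $q$ of degree at most $\sqrt j\log j$, with $q(1)=1$ and $|q|\leq1$. By Hoeffding's inequality, $|q(x)-x^j|\leq4e^{-(\log j)^2/2}$ on $[-1,1]$. Apply the first claim to this $q$.
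\end{proof}

\begin{lemma}
\label{lem:match}
If $u\in\cU\cap\cH_k$, then $\|Y^ju\|\leq j^{-(\nu+1)/2+o(1)}$.
\end{lemma}

\begin{proof}
Let $\mathsf P_\delta$ be the spectral projection of $\Delta$ onto $[0,\delta^2]$. On all of $\cU$ define
\[
\|u\|_{(R)}=\|Z[u]\|+e^{-\sigma R/2}\|u\|_\sigma,\qquad
n(R)=\sup_{u\neq0}\frac{\|\mathsf P_\delta u\|}{\|u\|_{(R)}} .
\]
Since $\|\mathsf P_\delta u\|^2=\langle AZ,D\mathsf P_\delta u\rangle\lesssim\delta\|Z\|\,\|\mathsf P_\delta u\|$, we have $n(R)\lesssim\delta$.

Fix $L\geq L_0$, and let $R\geq R_0(L)$ be large. Let $w$ be the function $(1-\theta_{LR})F$ minus its mean. By \eqref{eq:hardy},
\[
\|w\|\lesssim LR\|Z\|,\qquad\|w\|_\sigma\lesssim LR\,e^{3\sigma LR}\|Z\| .
\]
Put $u'=u-\Delta w$, so that $Z[u']=D\theta_{LR}F$. Lemmas \ref{lem:cacc} and \ref{lem:step} give $\|Z[u']\|\lesssim E(LR)\lesssim L^{-\nu}E(R)$. Together with \eqref{eq:green} for $w$, this yields
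\[
\|u'\|_{(8LR)}\lesssim L^{-\nu}\|u\|_{(R)},\qquad\|w\|_{(8LR)}\lesssim(LR)^2\|u\|_{(R)} .
\]
Since $\|\mathsf P_\delta u\|\leq\|\mathsf P_\delta u'\|+\delta^2\|\mathsf P_\delta w\|$, we obtain
\[
n(R)\leq C\big(L^{-\nu}+(\delta LR)^2\big)\,n(8LR),
\]
with $C$ independent of $L$. Iterate from $R_0$ as long as $(\delta LR)^2\leq L^{-\nu}$. This takes $\log(1/\delta)/\log(8L)-O_L(1)$ steps, and each step gains a factor $2CL^{-\nu}$. As $L$ may be arbitrarily large,
\[
\|\mathsf P_\delta u\|\leq\delta^{\nu+1-o(1)}\|u\|_\sigma\qquad(\delta\to0).
\]

Now let $u\in\cH_k$. Then $Y^{2j}u=P_kY^{2j-1}u$, so $\|Y^ju\|^2=\langle Y^{2j-1}u,u\rangle$. The negative spectrum of $Y$ contributes a nonpositive amount to this odd moment. Hence
\[
\|Y^ju\|^2\leq\|\mathsf P_\delta u\|^2+(1-\delta^2)^{2j-1}\|u\|^2 .
\]
Choose $\delta=j^{-1/2}\log j$.
\end{proof}

\begin{theorem}
\label{thm:main}
(Exact power law) Consider the two chirps \eqref{eq:chirps} with unit amplitudes and an arithmetic pair $N_1,N_2\geq N_0$. Let $\nu$ be given by \eqref{eq:nu}, and let the regressions be exact. In the space of pairs of mean-zero shapes in $H^{1/4}(\T)$ there is a set $\mathcal O$, whose complement is a union of four proper closed subspaces, such that for every $(s_1,s_2)\in\mathcal O$:
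\begin{enumerate}[(i)]
\item the RDBR satisfies
\[
\err_j=j^{-(\nu+1)/2+o(1)},\qquad\|r^{(j)}\|=j^{-(\nu+1)/2+o(1)};
\]
\item the error of the Gauss--Seidel scheme, in either order, is also $j^{-(\nu+1)/2+o(1)}$;
\item every stable polynomial acceleration of degree $j$ has error at least $j^{-\nu-1-o(1)}$.
\end{enumerate}
The set $\mathcal O$ contains pairs of trigonometric polynomials, and its smooth elements are open and dense in the $C^\infty$ topology.
\end{theorem}

\begin{proof}
The map $s_k\mapsto u_k$ sends the mean-zero part of $H^\sigma(\T)$ continuously onto $\cU\cap\cH_k$. Let $\mathcal O$ be the set of pairs for which none of $u_1$, $u_2$, $u_1+u_2$ and $u_1-u_2$ lies in $\cN$.

To see that the four excluded subspaces are proper, take $u\in\cU\setminus\cN$. We have
\[
2u=\Delta(u+P_1u)+P_2(u+P_1u).
\]
The first term lies in $\cN$, so the second does not. Thus $\cN$ does not contain $\cU\cap\cH_2$, and by symmetry it does not contain $\cU\cap\cH_1$.

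Statements (i)--(iii) now follow from Lemmas \ref{lem:lower} and \ref{lem:match}, together with \eqref{eq:err} and the error formulas after it. Since $\mathcal O$ is open and nonempty, it contains a pair $s^*$ of trigonometric polynomials. For any pair $s$, the line $s+\epsilon s^*$ meets each excluded subspace at most once. This proves the last assertion.
\end{proof}

Theorem \ref{thm:main} applies to shapes that are arbitrarily close to pure sinusoids. It is consistent with the theorem of \cite{XYD}, and it shows that the term $O(\epsilon)$ there cannot be dropped. The same chirps settle the sharpness of the other two bounds in Theorem \ref{thm:upper}.

\begin{theorem}
\label{thm:log}
(Sharpness of the logarithms) Consider the chirps \eqref{eq:chirps} with unit amplitudes and a fixed arithmetic pair $N_1,N_2\geq N_0$. Then
\[
1-\rho_h\asymp\frac1{\log^2(1/h)}\qquad(h\to0).
\]
Moreover, for every large $\Lambda$ there are shapes with $\|s_1\|=1$, $V(s_1)+V(s_2)\leq\Lambda$ and $\|f\|\lesssim1/\log\Lambda$.
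\end{theorem}

\begin{proof}
Take $\Phi$ as in \eqref{eq:Phi}, with a fixed real $\varphi\neq0$ and $\kappa_{\pm1}=1$. Then $\|\Phi\|_{L^2(W)}\asymp R$ and $\cE(\Phi)=\|BD\Phi\|^2\lesssim1$.

Write $P_k\Phi=g_k\circ p_k$, where $g_k=\cF_k\Phi/\mu_k$. The frequencies of $\Phi$ lie between $e^{cR}$ and $e^{CR}$ in modulus. Hence $V(g_k)\leq e^{C'R}$. Also $\int_\T g_k\to0$, because it is the integral of $\Phi$ against a fixed function of bounded variation. The shapes $s_1=g_1-\int g_1$ and $s_2=-g_2+\int g_2$ therefore satisfy $\|s_k\|\asymp R$ and $\|f\|\lesssim1$. Normalizing, with $R$ a small multiple of $\log\Lambda$, proves the second claim.

For the first claim, let $R$ be a small multiple of $\log(1/h)$. Replacing $s_k$ by its bin averages changes it by at most $h^{1/2}V(s_k)\leq1$ in $L^2$. After centering, we get vectors in $\cH_1^h$ and $\cH_2^h$ of norm $\asymp R$ at distance $O(1)$. Thus $1-\rho_h\lesssim R^{-2}$. The reverse bound is Theorem \ref{thm:upper}(ii).
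\end{proof}

\section{Examples}
\label{sec:ex}

\subsection{Density of arithmetic frequencies}

A pair is arithmetic exactly when $(1/N_1,1/N_2)$ lies in the $GL_2(\Z)$-orbit of $(\log2,\log3)$. The $SL_2(\Z)$-orbit of a vector with irrational slope is dense in $\R^2$; see, for example, \cite{Ledrappier}. Hence arithmetic pairs are dense in $[N_0,\infty)^2$. An arbitrarily small detuning of any two large frequencies in \eqref{eq:chirps} produces the power law of Theorem \ref{thm:main}.

\subsection{Size of the exponent}

Suppose $1/2\leq N_1/N_2\leq2$, and put $Q=\max_k(|a_k|+|b_k|)$. Since $a_k\log2+b_k\log3=1/N_k$, we have $|a_k|\asymp|b_k|$. Lemma \ref{lem:Abar} gives
\[
\det\bar A\asymp N^4,\qquad\bar A_{11}\asymp\bar A_{22}\asymp N^2Q^2 ,
\]
so $\sin\vartheta\asymp Q^{-2}$. At $y=(\log2,\log3)$ the same lemma gives $\bar Ay\cdot y\asymp1$, which forces $\bar A_{12}<0$. Thus $\vartheta$ is acute, and
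\[
\nu\asymp Q^2 .
\]
We always have $Q\gtrsim N$, because $\log2=\pm(b_2/N_1-b_1/N_2)$.

For an explicit family, let $A_n/B_n$ be the continued fraction convergents of $\log3/\log2$. Put $\eta_n=|A_n\log2-B_n\log3|\asymp1/B_{n+1}$, and take
\[
N_1=\frac1{9\eta_n+\eta_{n+1}},\qquad N_2=\frac1{10\eta_n+\eta_{n+1}} .
\]
These pairs are arithmetic and have $Q\asymp N\to\infty$, so $\nu\asymp N^2$. The ratio $p_1'/p_2'$ is strictly monotone and stays in $(1.4,1.7)$. The fundamental frequency of each mode therefore stays away from every harmonic of the other, which is the separation used in \cite{XYD} to estimate the phases.

\section{Conclusion}
\label{sec:concl}

For two modes with unit amplitudes, a drifting frequency ratio and large frequencies, the RDBR with exact regressions recovers all shapes of bounded variation at an algebraic rate. No rate faster than every power holds throughout this class, even with analytic phases, trigonometric polynomial shapes and stable polynomial acceleration. With bin width $h$, the worst-case gap $1-\rho_h$ has order $\log^{-2}(1/h)$, with constants in the examples that depend on the frequencies.

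Several questions remain. We have not determined the worst exponent: along the frequencies of Section \ref{sec:ex}, it lies between $1/2$ and $O(N^2)$. Our proof does not estimate the number of steps after which the power law sets in. The upper bounds also do not cover three or more modes, or general amplitudes.

\end{document}
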